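\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Signs Suffice: An Ordinal Characterization of\\ Step-Based Counterfactual Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direction-based recourse tells a rejected user which way to move in feature space. Hamer et al.\ characterize the StEP direction, a distance-weighted sum of vectors pointing at accepted datapoints, by six axioms. These axioms constrain the length of the recommendation as well as its direction, and they exclude even StEP rescaled to unit length. We weaken each of the six to a statement about signs, that is, about whether a feature should go up, go down or stay fixed. With three or more features, the weakened axioms hold if and only if the recommendation is a positive multiple of a StEP direction. This is false with two features. We then show that, with two or more features, monotonicity is not needed to obtain a weighted sum. It can be replaced by the requirement that two datapoints which are mirror images in one feature do not affect the advice on that feature. This restores the characterization in the plane. Both dimension bounds are sharp.
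\end{abstract}

\section{Introduction}
A user who is turned down by a classifier wants to know what to change. The StEP method of \citet{hamer} answers with a vector: it adds up the vectors from the user to the accepted datapoints, each weighted by a function of its length. The main theorem of that paper says that StEP is the only rule satisfying six axioms.

The user acts on the \emph{direction} of this vector, and the step size is chosen separately. The axioms, however, compare numerical coordinates across datasets. The central one demands that adding an accepted point with a higher value of feature $i$ never lowers the $i$-th coordinate of the output. A rule that returns a unit vector or an average fails this test because of its normalization. The theorem therefore leaves open whether some rule that points in \emph{different directions} from StEP could have all of its qualitative properties. We show that no such rule exists once there are three features.

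\subsection{Our Contributions}
We replace all six axioms by their sign versions. For $m\ge3$ features, these characterize StEP up to a positive factor that may depend arbitrarily on the input (Theorem~\ref{thm:main}). The conclusion holds on every dataset, with no genericity or non-vanishing assumption. The theorem of \citet{hamer} for $m\geq3$ follows in a few lines. The proof also identifies, on almost all datasets, the rules that become possible when continuity is dropped (Lemma~\ref{lem:tiers}).

Our second characterization holds for all $m\ge2$ and uses no monotonicity (Theorem~\ref{thm:mirror}). A single cancellation axiom, again about signs, replaces both monotonicity and indifference to rejected points. It forces the direction of a distance-weighted sum, with one weight function for each label.

Finally, we show that the first theorem fails for $m=2$, that both fail for $m=1$, and that the six sign axioms are independent (Section~\ref{sec:sharp}).

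\subsection{Related Work}
Counterfactual explanations go back to \citet{wachter}. The closest results to ours are Theorem~3.1 of \citet{hamer} and the characterization of Monotone Influence Measures by \citet{sliwinski}, on which it is modeled. Both proofs subtract the outputs on two datasets, a step that is unavailable when outputs are known only up to scale. Other axiomatic studies ask different questions, such as which properties of counterfactual explainers are compatible \citep{amgoud}, or whether attributions can be robust and also provide recourse \citep{fokkema}.

In decision theory, weighted sums are derived from the extended Pareto rule of Shapley and Shubik \citep{dhillon,baucells} and from the related combination and concatenation axioms \citep{gilboa,billot}. These axioms relate the output on a union of two arbitrary groups to the outputs on the groups. \citet{bajgiran} show, under a richness assumption, that such rules average the top-ranked elements of a weak order, and that continuity on a convex domain collapses the order. Their version for directions confines the outputs to an affine hyperplane that misses the origin. The form of Lemma~\ref{lem:tiers}, and its passage from pairs to triples to larger sets, come from this literature. Those theorems do not apply directly here: our axiom adds only one point at a time, we assume no richness, and outputs can be opposite or zero.

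Cancellation axioms are familiar from voting theory, where \citet{young} uses one together with an axiom on unions of arbitrary electorates. In Theorem~\ref{thm:mirror} no such union axiom is assumed. The main step is to derive a form of it from mirror pairs. We then obtain weights by a separation argument in the manner of \citet{scott}.

\section{Preliminaries}
An \emph{instance} $(x,\X,f)$ consists of a point of interest $x\in\R^m$, a finite dataset $\X\subset\R^m\setminus\{x\}$, and a model $f:\R^m\to\{\pm1\}$ with $f(x)=-1$. The dataset may be one cluster of a larger one. A \emph{rule} assigns a vector $d(x,\X,f)\in\R^m$ to every instance. Norms are Euclidean. The StEP rule with weight function $\alpha:(0,\infty)\to[0,\infty)$ is
\begin{equation}\label{eq:step}
D_\alpha(x,\X,f)=\sum_{y\in\X:\,f(y)=1}\alpha(\|y-x\|)\,(y-x).
\end{equation}
We write $u\simeq v$ if $u=\lambda v$ for some $\lambda>0$. In particular, $u\simeq0$ means $u=0$. We apply $\sgn$ to vectors coordinatewise, with values in $\{-1,0,1\}$. Shifted and transformed models are denoted by $f_b(z)=f(z-b)$ and $f_A(z)=f(A^{-1}z)$.

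\subsection{The Original Axioms}
\citet{hamer} require that $d$ be unchanged when the instance is shifted (SI), commute with rotations and reflections (RRF), be continuous in the dataset (C), depend on $f$ only through the labels of the datapoints (DMS), and ignore negative datapoints (NCI). Their last axiom (PCM) says that adding a positive point $y$ does not decrease $d_i$ if $y_i>x_i$, and does not increase it if $y_i<x_i$. Their theorem states that these axioms characterize \eqref{eq:step}.

We read RRF as referring to orthogonal matrices, although it is printed for all matrices of determinant $\pm1$. We read C as referring to displacements that preserve labels. The theorem is then understood with $\alpha$ continuous and $m\ge2$ (see Proposition~\ref{prop:line}).

\begin{example}
An applicant at the origin is described by income and savings. The only accepted customer is at $(3,0)$, so the unit-length recommendation is $(1,0)$. A second accepted customer appears at $(1,3)$. With $\alpha\equiv1$, the unit-length recommendation becomes $(4/5,3/5)$. Its income coordinate has dropped although the new customer earns more than the applicant, so PCM fails. Recommending the mean of the accepted points fails PCM in the same way. In both cases, the advice to raise income is unchanged.
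\end{example}

\section{Characterizing StEP by Signs}

\subsection{Six Sign Axioms}
Each axiom below is implied by the original axiom of the same name.
\begin{description}
\item[Sign Shift Invariance (sSI)] $\sgn d(x+b,\X+b,f_b)=\sgn d(x,\X,f)$ for all $b\in\R^m$.
\item[Sign Rotation/Reflection Faithfulness (sRRF)] $\sgn d(Ax,A\X,f_A)=\sgn(A\,d(x,\X,f))$ for all orthogonal $A$.
\item[Sign Continuity (sC)] If $d_i(x,\X,f)\ne0$, its sign is preserved by all sufficiently small displacements of the datapoints that preserve their labels.
\item[Sign Data Manifold Symmetry (sDMS)] If $f=g$ on $\X$, then $\sgn d(x,\X,f)=\sgn d(x,\X,g)$.
\item[Sign Negative Classification Indifference (sNCI)] Deleting a datapoint $y$ with $f(y)=-1$ does not change $\sgn d$.
\item[Sign Positive Classification Monotonicity (sPCM)] Let $y\notin\X$ and $f(y)=1$. If $y_i>x_i$, then $\sgn d_i(x,\X\cup\{y\},f)\ge\sgn d_i(x,\X,f)$. If $y_i<x_i$, the reverse inequality holds.
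\end{description}
Multiplying a rule by an arbitrary positive function of the instance affects none of these axioms. Our main theorem says that this is the only freedom gained by the weakening.

\begin{theorem}\label{thm:main}
Let $m\ge3$. A rule $d$ satisfies sSI, sRRF, sC, sDMS, sNCI and sPCM if and only if there is a continuous $\alpha:(0,\infty)\to[0,\infty)$ such that
\[
d(x,\X,f)\simeq D_\alpha(x,\X,f)\qquad\text{for every instance.}
\]
The function $\alpha$ is unique up to a positive constant factor.
\end{theorem}

\begin{proof}
The rule $D_\alpha$ satisfies the original axioms, so its positive multiples satisfy the sign axioms. For uniqueness, datasets with one point determine where $\alpha$ vanishes, and datasets with two points in orthogonal directions determine the ratios of its other values. It remains to construct $\alpha$ from the axioms.

We first remove $x$ and $f$ from the notation. A \emph{point} is an element of $\Omega=(\R^m\setminus\{0\})\times\{\pm1\}$. We treat it as a vector whose label is carried along by linear maps and small displacements. A \emph{configuration} is a finite set $S$ of points in distinct positions. Configurations of size $n$ are topologized as tuples in $\Omega^n$. Put $d(S)=d(0,S,f_S)$, where $f_S$ equals $1$ exactly at the positive points of $S$. For a nonzero vector $e$, put
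\[
s_e(S)=\sgn\ip{d(S)}{e}.
\]

\begin{lemma}\label{lem:reduce}
Assume sSI, sRRF and sDMS, in any dimension. Then $d(x,\X,f)\simeq d(\X-x)$, where $y-x$ has label $f(y)$. Also $d(AS)\simeq A\,d(S)$ for orthogonal $A$, and $d(\emptyset)=0$.

Under sNCI, deleting negative points preserves $d(S)$ up to $\simeq$. Under sC, each set $\{S:s_e(S)=1\}$ is open; hence $\{S:d(S)\neq0\}$ is open and $d/\|d\|$ is continuous on it.
\end{lemma}
\begin{proof}
We have $u\simeq v$ if and only if $\sgn Bu=\sgn Bv$ for all orthogonal $B$. For an instance $I$, sRRF reads $\sgn(B\,d(I))=\sgn d(BI)$. If $I$ and $I'$ differ by a shift, a change of model off the dataset, or the deletion of a negative point, then so do $BI$ and $BI'$. The corresponding axiom therefore gives $d(I)\simeq d(I')$. Likewise
\[
\sgn(B\,d(AI))=\sgn d(BAI)=\sgn(BA\,d(I)),
\]
so $d(AI)\simeq A\,d(I)$. Taking $A=-\mathrm{Id}$ gives $d(\emptyset)=0$.

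For openness, move $e$ to the first coordinate axis and apply sC to a model that is constant near each datapoint. The last claim follows because every open cone containing $d(S)\ne0$ contains a finite intersection of open half-spaces $\{v:\ip ve>0\}$, each of which contains $d(S)$.
\end{proof}

The next lemma will be used to locate the zeros of $d$.

\begin{lemma}\label{lem:chain}
Let $m\ge2$ and $D(S)=\sum_{y\in S}a(y)y$, where $a(y)\in\R$ depends only on the norm and label of $y$. Call configurations $S$ and $S\cup\{y\}$ \emph{neighbors} if $D(S)$ and $y$ are linearly independent. Any two configurations with $D\ne0$ are joined by a chain of neighbors. If both contain only positive points, the chain can be chosen to do so too.
\end{lemma}
\begin{proof}
Let $D(S)\neq0$. If some $y\in S$ is not parallel to $D(S)$, then $S\setminus\{y\}$ is a neighbor of $S$ with $D\ne0$. Repeating this, we may assume that $S$ lies in a line $L$ through $0$. Take $z\notin L$ with $a(z)\ne0$. Add $z$ to $S$, and then delete the points of $S$ one at a time. After the addition, $D$ stays outside $L$, so each move is between neighbors. The chain ends at $\{z\}$. Given two configurations, we use one $z$ outside both lines, obtained by rotating one of their points with nonzero weight.
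\end{proof}

For the rest of this proof all points are positive, as Lemma~\ref{lem:reduce} allows. By that lemma and sPCM,
\begin{equation}\label{eq:mono}
\ip ye>0\quad\Longrightarrow\quad s_e(S\cup\{y\})\ge s_e(S).
\end{equation}
The next two lemmas do not use sC.

\begin{lemma}\label{lem:cone}
Let $y\notin S$ and $d(S)\not\simeq-y$. Then $d(S\cup\{y\})=\lambda d(S)+\mu y$ for some $\lambda,\mu\ge0$. If also $d(S)\ne0$, then $d(S\cup\{y\})\ne0$.
\end{lemma}
\begin{proof}
Choose $e_0$ with $\ip y{e_0}>0$ and, if $d(S)\ne0$, with $\ip{d(S)}{e_0}>0$. Applying \eqref{eq:mono} to $e_0$ proves the second claim. If $\ip ye\ge0$ and $\ip{d(S)}e\ge0$, apply \eqref{eq:mono} to $e+\varepsilon e_0$ and let $\varepsilon\downarrow0$ to get $\ip{d(S\cup\{y\})}e\ge0$. Farkas' lemma now gives the first claim.
\end{proof}

Consider a set $U\subseteq(0,\infty)$, a complete and transitive relation $\succeq$ on $U$, and weights $w:U\to(0,\infty)$. Call $y$ \emph{active} if $\|y\|\in U$. Let $S^*$ consist of those active points of $S$ whose norms are $\succeq$-maximal among the active points of $S$, and put
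\[
D^*(S)=\sum_{y\in S^*}w(\|y\|)\,y .
\]
Call $S$ \emph{generic} if any two distinct $y,z\in S$ are linearly independent, and $D^*(T)\notin\spn(y,z)$ for every $T\subseteq S\setminus\{y,z\}$ that contains an active point. Subsets of generic configurations are generic. For any prescribed norms, almost every choice of directions is generic. Indeed, when the direction of one point of $T^*$ varies, $D^*(T)$ ranges over a sphere, and for $m\ge3$ a plane meets this sphere in a null set.

\begin{lemma}\label{lem:tiers}
Let $m\ge3$ and assume the five sign axioms other than sC. There are $U$, $\succeq$ and $w$ such that $d(S)\simeq D^*(S)$ for every generic $S$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cone}, $d(\{y\})$ is a non-negative multiple of $y$. Whether it is nonzero depends only on $\|y\|$. Let $U$ be the set of norms for which it is. If $S$ is linearly independent, we can apply Lemma~\ref{lem:cone} while adding its points in any order. Thus $d(S)=\sum_{y\in S}c^S_y\,y$ with $c^S\ge0$, and:
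\begin{enumerate}
\item[(a)] for $T\subseteq S$, the restriction of $c^S$ to $T$ is a non-negative multiple of $c^T$;
\item[(b)] $c^S\ne0$ if $S$ contains an active point.
\end{enumerate}
By (a), inactive points have coefficient zero.

\emph{Pairs.} For an independent pair $\{y,z\}$ containing an active point, let $q(y,z)=c_y/(c_y+c_z)$, using the coefficients of that pair. We claim that $q$ depends only on the two norms. Let $\|y'\|=\|y\|$, with $y'$ also independent of $z$. Suppose first that $y,y',z$ are independent. The reflection exchanging $y$ and $y'$ shows that the two coefficients of $\{y,y'\}$ are equal. By (a) and (b), the coefficients of $\{y,y',z\}$ have the form $(a,a,b)\neq0$, and
\[
q(y,z)=\frac a{a+b}=q(y',z).
\]
If $y,y',z$ span only a plane, compare both $y$ and $y'$ with a point of the same norm outside that plane. Rotating the pair moves $z$ to any point of the same norm, which proves the claim. We write $q(r,t)$ for the value at norms $r,t$. It satisfies $q(r,t)+q(t,r)=1$.

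\emph{Triples.} For $r,t\in U$, define $r\succeq t$ to mean $q(r,t)>0$. This relation is complete. Take three independent points with norms $r_1,r_2,r_3\in U$ and coefficients $(c_1,c_2,c_3)\neq0$. By (a),
\[
c_i\,q(r_j,r_i)=c_j\,q(r_i,r_j).
\]
Hence $r_i\succeq r_j$ and $c_j>0$ imply $c_i>0$. If $r_1\succeq r_2\succeq r_3$, it follows that $c_1>0$, so $q(r_1,r_3)=c_1/(c_1+c_3)>0$. Thus $\succeq$ is transitive. If the three norms are equivalent, all $c_i$ are positive and $q(r_i,r_j)/q(r_j,r_i)=c_i/c_j$. Choose a representative $t$ of each equivalence class and set $w(r)=q(r,t)/q(t,r)$ on that class. Then $q(r,r')/q(r',r)=w(r)/w(r')$ within each class. This proves the lemma for $|S|\le2$.

\emph{Induction.} Let $S$ be generic with $|S|\ge3$. If $S$ has no active point, the inductive hypothesis and Lemma~\ref{lem:cone} make $d(S)$ a multiple of every $y\in S$, so $d(S)=0$. Otherwise choose distinct $y,z\in S$ such that $T=S\setminus\{y,z\}$ meets $S^*$. Let $p=D^*(T)$, and let $a,b\ge0$ be the weights of $y,z$ in $D^*(S)$. By induction, $d(T\cup\{y\})\simeq p+ay$ and $d(T\cup\{z\})\simeq p+bz$. The vectors $p,y,z$ are independent, so Lemma~\ref{lem:cone} gives
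\[
0\ne d(S)=\lambda(p+ay)+\mu z=\lambda'(p+bz)+\mu'y,\qquad\lambda,\lambda'\ge0 .
\]
Comparing coefficients, $\lambda'=\lambda$ and $\mu=\lambda b$. Hence $d(S)=\lambda D^*(S)$ with $\lambda>0$.
\end{proof}

We now use sC. A configuration without active points is a limit of generic ones with the same norms, so $d$ vanishes on it. If $U=\emptyset$, we are done with $\alpha=0$. Assume $U\ne\emptyset$.

By Lemma~\ref{lem:reduce}, $U$ is open, and for $t\in U$ the function $q(\cdot,t)$ is continuous on $(0,\infty)$. This function vanishes outside $U$. Since $q(t,t)=1/2$, every equivalence class is open, so each component interval of $U$ lies in one class. If $U=(0,\infty)$, there is only one class. Otherwise every component has an endpoint $r_0\in(0,\infty)\setminus U$. For any $t\in U$, we have $q(t,r)\to1$ as $r\to r_0$ within the component, so $t\succeq r$ for all $r$ in the component. As $t$ and the component were arbitrary, there is again only one class. With $t$ its representative, put
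\[
\alpha(r)=\frac{q(r,t)}{1-q(r,t)}.
\]
This function is continuous, equals $w$ on $U$, and vanishes elsewhere. Thus $D^*$ is the StEP rule $D=D_\alpha$.

Generic configurations are dense, so $d(S)\simeq D(S)$ whenever both vectors are nonzero. It remains to show that they vanish together.

Suppose $d(S)\ne0=D(S)$. Then $S$ contains an active point $y$. Rotate $y$ alone by a small angle $\theta\ne0$ in a fixed plane containing it, obtaining $y_\theta$ and $S_\theta$. Both $d(S_\theta)$ and $D(S_\theta)=\alpha(\|y\|)(y_\theta-y)$ are nonzero, so they have the same direction. This direction has opposite limits as $\theta\downarrow0$ and $\theta\uparrow0$, contradicting the continuity of $d/\|d\|$ at $S$. Therefore
\begin{equation}\label{eq:half}
d(S)\ne0\quad\Longrightarrow\quad d(S)\simeq D(S).
\end{equation}

Finally, let $S$ and $S\cup\{y\}$ be neighbors. If $d(S)\ne0$, then \eqref{eq:half} and Lemma~\ref{lem:cone} give $d(S\cup\{y\})\ne0$. If $d(S)=0$, then $d(S\cup\{y\})$ is a multiple of $y$ while $D(S\cup\{y\})$ is not, so \eqref{eq:half} gives $d(S\cup\{y\})=0$. Since $d$ is nonzero on active singletons, Lemma~\ref{lem:chain} shows that $d(S)\ne0$ whenever $D(S)\ne0$.
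\end{proof}

To recover the theorem of \citet{hamer} for $m\ge3$, assume the original axioms and write $d(S)=\lambda(S)D(S)$. By RRF and PCM, the difference $d(S\cup\{y\})-d(S)$ is a multiple of $y$ (their Lemma~3.2). Hence $\lambda$ takes equal values on neighbors. By Lemma~\ref{lem:chain} it is constant where $D\ne0$, and it can be absorbed into $\alpha$.

Lemma~\ref{lem:tiers} also has a converse. Adding a positive point $y$ leaves $D^*$ unchanged, adds a positive multiple of $y$ to it, or replaces it by such a multiple. So every rule $D^*$ satisfies the five sign axioms other than sC. One example is the rule that points at the nearest accepted datapoint, summing over ties. The role of continuity is to exclude priority rules of this kind.

\subsection{Replacing Monotonicity by Cancellation}
Suppose that two new datapoints have the same label and agree in every feature except $i$. In feature $i$, one lies above $x$ by exactly as much as the other lies below. Together they give no reason to revise the advice on feature $i$.
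\begin{description}
\item[Mirror Cancellation (MC)] Let $y,y'\notin\X\cup\{x\}$ have the same label and be mirror images in the hyperplane $\{z:z_i=x_i\}$, where $y=y'$ is allowed. Then $\sgn d_i(x,\X\cup\{y,y'\},f)=\sgn d_i(x,\X,f)$.
\end{description}
Every StEP rule satisfies MC. The axiom does not say that a datapoint attracts or repels, nor how points at different distances trade off. Even so, it forces a weighted sum.

\begin{theorem}\label{thm:mirror}
Let $m\ge2$. A rule $d$ satisfies sSI, sRRF, sC, sDMS and MC if and only if there are continuous $\alpha_{1},\alpha_{-1}:(0,\infty)\to\R$ such that
\begin{equation}\label{eq:two}
d(x,\X,f)\simeq\sum_{y\in\X}\alpha_{f(y)}(\|y-x\|)\,(y-x)\qquad\text{for every instance.}
\end{equation}
Such a rule satisfies sNCI exactly when $\alpha_{-1}=0$, and sPCM exactly when $\alpha_1\ge0$. In particular, the six sign axioms together with MC characterize StEP up to positive multiples for every $m\ge2$.
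\end{theorem}

\begin{proof}
A mirror pair contributes zero to the $i$-th coordinate of the sum in \eqref{eq:two}, so such rules satisfy MC. The other four axioms are immediate. The conditions for sNCI and sPCM are clearly sufficient, and datasets with one point show that they are necessary.

Now assume the five axioms. We use the notation of Lemma~\ref{lem:reduce}, with both labels allowed. We may assume that $d$ is not identically zero. For a unit vector $e$, let $\sigma_e$ be the reflection in $e^\perp$. By MC and Lemma~\ref{lem:reduce},
\begin{equation}\label{eq:mc}
s_e(S\cup W)=s_e(S)\quad\text{if $\sigma_eW=W$ and $W$ shares no position with $S$.}
\end{equation}
In particular, $s_e(W)=0$ for such $W$.

Fix a unit vector $e$ and write $\sigma=\sigma_e$, so that $s_e(\sigma S)=-s_e(S)$. Let
\[
\cP=\{S:s_e(S)=1\},\qquad \cQ=\text{the interior of }\{S:s_e(S)\ge0\}.
\]
The set $\cP$ is open, nonempty and contained in $\cQ$. Our first lemma passes from mirror pairs to arbitrary unions.

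\begin{lemma}\label{lem:merge}
Let $S\in\cP$ and $T\in\cQ$. There are configurations $S'$ and $T'$, arbitrarily close to $S$ and $T$ and sharing no position, with $S'\cup T'\in\cP$.
\end{lemma}
\begin{proof}
In a plane $\Pi$ through $0$ containing $e$, let $e'$ and $e''$ be the two unit vectors at an angle of one radian from $e$. Then $e\simeq e'+e''$. Say that $y$ is \emph{$e'$-completable} if there is a $\sigma$-invariant configuration $W\not\ni y$, all of whose points have the norm and label of $y$, such that $\{y\}\cup W$ is $\sigma_{e'}$-invariant.

We claim that these points are dense. The map $\rho=\sigma\sigma_{e'}$ fixes $\Pi^\perp$ and rotates $\Pi$ by two radians, an irrational multiple of $\pi$. Take $z\perp e'$ with $z\notin\Pi^\perp$. The points $\rho^kz$, $k\in\mathbb Z$, are distinct, and
\[
\sigma_{e'}\rho^kz=\rho^{-k}z,\qquad \sigma\rho^kz=\rho^{1-k}z .
\]
So for $N\ge1$ the point $\rho^{-N}z$ is $e'$-completable, with $W=\{\rho^kz:1-N\le k\le N\}$. These points are dense in the orbit of $z$ under the rotations of $\Pi$. Every such orbit outside $\Pi^\perp$ contains a vector orthogonal to $e'$, which proves the claim. The same argument applies to $e''$.

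Perturb $S$ and $T$ to $S'\in\cP$ and $T'\in\cQ$ so that all $|S|+|T|$ points have different norms, those of $S'$ are $e'$-completable, and those of $T'$ are $e''$-completable. Completing every point gives a $\sigma_{e'}$-invariant $\tilde S\supseteq S'$ and a $\sigma_{e''}$-invariant $\tilde T\supseteq T'$. The completions lie on different spheres, so they do not overlap.

By \eqref{eq:mc}, $s_e(\tilde S)=1$ and $s_{e'}(\tilde S)=0$. Since $e\simeq e'+e''$, this gives $s_{e''}(\tilde S)=1$. In the same way, $s_{e'}(\tilde T)\ge0$. Applying \eqref{eq:mc} for $e''$ and for $e'$, we get
\[
s_{e''}(\tilde S\cup\tilde T)=s_{e''}(\tilde S)=1,\qquad s_{e'}(\tilde S\cup\tilde T)=s_{e'}(\tilde T)\ge0 .
\]
Hence $s_e(\tilde S\cup\tilde T)=1$. The added points form a $\sigma$-invariant set, so $s_e(S'\cup T')=1$.
\end{proof}

Let $\delta_y$ be the indicator function of $y\in\Omega$, and put $\chi(y)=\delta_y-\delta_{\sigma y}$. Let $V$ be the real span of the $\chi(y)$. We extend $\chi$, and later the function $h$, to configurations and tuples by summation. We will use the following observation several times.
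\begin{itemize}
\item[$(*)$] Let $S\in\cP$, and suppose that the positions of $y$ and $\sigma y$ do not occur in $S$. For every $y'$ close enough to $y$ and either choice of sign, some $S'\in\cP$ has $\chi(S')=\chi(S)\pm(\chi(y')-\chi(y))$.
\end{itemize}
Indeed, $S\cup\{y,\sigma y\}$ lies in the open set $\cP$. If $y\ne\sigma y$, take $S\cup\{y',\sigma y\}$ or $S\cup\{y,\sigma y'\}$. If $y=\sigma y$, take $S\cup\{y'\}$ or $S\cup\{\sigma y'\}$.

\begin{lemma}\label{lem:score}
There is a locally bounded function $h:\Omega\to\R$, not identically zero, such that $h\circ\sigma=-h$ and $h(T)\ge0$ for all $T\in\cQ$. Its set $E$ of discontinuities is countable.
\end{lemma}
\begin{proof}
Let $\cK\subseteq V$ be the set of finite non-negative combinations of the vectors $\chi(T)$ with $T\in\cQ$. Choose $S_0,S_1\in\cP$ with no norm in common, and let $u=\chi(S_0)+\chi(S_1)\in\cK$.

\emph{We have $-u\notin\cK$.} Regard configurations as tuples and take closures in $\Omega^n$, where entries may repeat. Lemma~\ref{lem:merge} says that $\cP\times\cQ\subseteq\overline{\cP}$ under concatenation. Taking limits gives $\overline{\cP}\times\cQ\subseteq\overline{\cP}$. So each set $\cP\times\cQ\times\dots\times\cQ$ lies in $\overline{\cP}$ and, being open, in its interior.

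Suppose $u+\sum_jc_j\chi(T_j)=0$ with $c_j\ge0$ and $T_j\in\cQ$. This is a finite linear system in the $c_j$ with integer coefficients, so it has a non-negative rational solution. Clearing denominators gives a tuple $M\in\cP\times\cQ\times\dots\times\cQ$ with $\chi(M)=0$. This equation says that $\sigma M$ is a permutation of $M$. Therefore some open neighborhood of $M$ lies in both $\overline{\cP}$ and $\overline{\sigma\cP}$. This is impossible, because $\cP$ and $\sigma\cP$ are disjoint open sets.

\emph{For each $v\in V$ there is $N\geq0$ with $Nu\pm v\in\cK$.} The vectors $v$ with this property form a subspace $V_0$. For any $y$, observation $(*)$ applies to $S_0$ or to $S_1$. It gives
\begin{equation}\label{eq:local}
u\pm(\chi(y')-\chi(y))\in\cK\qquad\text{for all $y'$ near $y$.}
\end{equation}
Thus the class of $\chi(y)$ in $V/V_0$ is locally constant in $y$. As $m\ge2$, each of the two copies of $\R^m\setminus\{0\}$ in $\Omega$ is connected and contains a point $y\perp e$, for which $\chi(y)=0$. Hence $V_0=V$.

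\emph{Separation.} By these two facts, $\varphi(v)=\inf\{t\in\R:tu-v\in\cK\}$ is finite. It is sublinear because $\cK$ is a convex cone. The Hahn--Banach theorem gives a linear functional $H\le\varphi$ on $V$. Since $\varphi(u)\le1$ and $\varphi(-u)\le-1$, we have $H(u)=1$. Since $\varphi\le0$ on $-\cK$, we have $H\ge0$ on $\cK$. Put $h(y)=H(\chi(y))$. This function is locally bounded by \eqref{eq:local}.

\emph{Discontinuities.} Fix $\varepsilon>0$, and suppose that infinitely many $y$ satisfy $\limsup_{y'\to y}|h(y')-h(y)|>\varepsilon$. For any $S\in\cP$, observation $(*)$ applies to one of these points and gives $S'\in\cP$ with $h(S')<h(S)-\varepsilon$. Repeating this contradicts $h\ge0$ on $\cP$. So there are finitely many such $y$ for each $\varepsilon$, and $E$ is countable.
\end{proof}

\begin{lemma}\label{lem:linear}
There are continuous $\alpha_1,\alpha_{-1}$, not both identically zero, such that $h(y)=\alpha_\ell(\|y\|)\ip ye$ for every $y\notin E$ with label $\ell$.
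\end{lemma}
\begin{proof}
Note that $\sigma E=E$. Let $\Pi$ be any plane through $0$ containing $e$, and let $R_\theta$ rotate $\Pi$ by $\theta$ while fixing $\Pi^\perp$. Consider a circle $\Gamma=\{R_\theta y:\theta\in\R\}$ with $y\notin\Pi^\perp$. Let $n\ge2$, and let $T\subset\Gamma\setminus E$ be an orbit of $R=R_{2\pi/n}$. We claim that $h(T)=0$.

Suppose not. The set $\sigma T$ is another such orbit, so we may assume $h(T)>0$. Then $h>0$ on some $R$-invariant open neighborhood $G$ of the configuration $T$. If $S\in G$ had $s_e(S)=-1$, then $\sigma S\in\cP$ would give $h(S)\le0$. So $s_e\ge0$ on $G$, and by invariance $s_{R^ke}\ge0$ on $G$ for every $k$. Since $\sum_{k=0}^{n-1}R^ke=0$, we get $s_e=0$ on $G$, and hence on $\sigma G$. Thus $\sigma T\in\cQ$, which gives $h(T)\le0$. This contradiction proves the claim.

The function $g(\theta)=h(R_\theta y)$ is bounded and has countably many discontinuities. By the claim, $\sum_{k=0}^{n-1}g(\theta+2\pi k/n)=0$ almost everywhere. So the Fourier coefficients of $g$ vanish at all multiples of $n$. Every integer other than $\pm1$ is a multiple of some $n\ge2$. Hence $g$ agrees with a linear combination of $\cos\theta$ and $\sin\theta$ almost everywhere, and therefore wherever $g$ is continuous. In other words, there is $v\in\Pi$ with $h(z)=\ip zv$ on $\Gamma\setminus E$. Since $h\circ\sigma=-h$, the vector $v$ is a multiple of $e$.

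Any two points $z,z'\notin e^\perp$ with the same norm and label lie on one such circle: choose $\Pi$ to contain $e$ and $z-z'$. So outside $E\cup e^\perp$ the ratio $h(z)/\ip ze$ depends only on the norm and label of $z$. This defines $\alpha_\ell$. The formula also holds on $e^\perp$, where $h=0$. Some ray from the origin avoids both $e^\perp$ and the countable set $E$. Since $h$ is continuous along it, $\alpha_\ell$ is continuous.

Suppose that both functions vanish identically, so that $h=0$ outside $E$. Choose $y$ with $h(y)>0$, and choose $S\in\cP$ avoiding $E$ and the sphere of radius $\|y\|$. Applying $(*)$ with $y'\notin E$ gives $S'\in\cP$ with $h(S')=-h(y)<0$, a contradiction.
\end{proof}

Write $a(y)=\alpha_\ell(\|y\|)$ for $y$ with label $\ell$, and let $D(S)=\sum_{y\in S}a(y)y$. For $S\in\cP$ avoiding $E$ we have $\ip{D(S)}e=h(S)\ge0$. By continuity, $\ip{D(S)}e\ge0$ on all of $\cP$.

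This inequality is strict. To see this, let $S\in\cP$. Choose $y$ with $a(y)\ne0$, with a norm that does not occur in $S$, and neither parallel nor orthogonal to $e$. For $y'$ near $y$ on the same sphere, $S\cup\{y',\sigma y\}$ lies in $\cP$, so
\[
\ip{D(S)}e+a(y)\ip{y'-y}e\ge0 .
\]
We can choose $y'$ to make the second term negative. Hence $\ip{D(S)}e>0$.

By rotation, $\ip{d(S)}v>0$ implies $\ip{D(S)}v>0$ for every vector $v$. Thus $d(S)\ne0$ implies $d(S)\simeq D(S)$.

Finally, let $S$ and $S\cup\{y\}$ be neighbors in the sense of Lemma~\ref{lem:chain}. Choose a unit vector $v\perp y$ with $\ip{D(S)}v=\ip{D(S\cup\{y\})}v\ne0$. On each of the two configurations, $d\ne0$ is equivalent to $s_v\ne0$. By \eqref{eq:mc}, $s_v$ takes the same value on both. Since $d$ is nonzero somewhere, Lemma~\ref{lem:chain} shows that it is nonzero wherever $D$ is. So $d(S)\simeq D(S)$ for all $S$, and Lemma~\ref{lem:reduce} gives \eqref{eq:two}.
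\end{proof}

The family \eqref{eq:two} also contains the Monotone Influence Measures of \citet{sliwinski}, which correspond to $\alpha_{-1}=-\alpha_1\ge0$. So the additive form shared by the two methods follows without the monotonicity axiom used in either of the earlier characterizations.

\section{Sharpness of the Characterizations}\label{sec:sharp}

\subsection{Low Dimensions}
In the plane, weakening PCM alone already admits new directions.

\begin{proposition}\label{prop:plane}
For $m=2$, there is a rule that satisfies SI, RRF, C, DMS, NCI and sPCM but is not of the form \eqref{eq:two}.
\end{proposition}
\begin{proof}
Let $S$ be the set of positive datapoints, shifted so that $x=0$. Write $\hat y=y/\|y\|$ and $v=\sum_{y\in S}\hat y$, and let $J$ be the rotation by $\pi/2$. For a unit vector $e$, define
\[
b_S(e)=\max\big(\{0\}\cup\{\ip{\hat y}e:y\in S\}\big),\qquad
F_S(e)=\ip ve+\tfrac1{10}\dist(\ip v{Je},\mathbb Z)\,\big(b_S(e)-b_S(-e)\big).
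\]
The function $F_S(e)$ is odd in $e$ and continuous in $S$, and $F_{AS}(Ae)=F_S(e)$ for orthogonal $A$.

If $v=0$, then $F_S=0$. Otherwise, let $\theta$ be the angle from $v$ to $e$. The first term of $F_S$ is $\|v\|\cos\theta$. The second is at most $\|v\|/10$ in absolute value, and is Lipschitz in $\theta$ with constant $3\|v\|/10$. So $F_S$ has the sign of $\cos\theta$ where $|\cos\theta|>1/10$, and it is strictly monotone on each of the two arcs where $|\cos\theta|\le1/5$. Being odd, it is positive exactly on an open half-circle. In both cases there is a unique vector $d(S)$ such that
\[
\|d(S)\|=\|v\|\qquad\text{and}\qquad\sgn\ip{d(S)}e=\sgn F_S(e)\ \text{ for all }e.
\]
This rule satisfies SI, RRF, DMS and NCI. Its length is continuous. Its direction is continuous where $v\neq0$, by the argument at the end of Lemma~\ref{lem:reduce}. So it satisfies C.

Now add a point $y$ with $t=\ip{\hat y}e>0$. The first term of $F_S(e)$ increases by $t$. The number $\ip v{Je}$ changes by $\pm\sqrt{1-t^2}$, which is within $t$ of an integer, so its distance to $\mathbb Z$ changes by at most $t$. The factor $b_S(e)-b_S(-e)$ lies in $[-1,1]$ and does not decrease. Hence $F_S(e)$ increases by at least $9t/10$, which proves sPCM.

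Finally, take $e=(1,0)$ and $S=\{(1,0),(-3/5,4/5),(-2/5,\sqrt{21}/5)\}$. These points have norm $1$ and their first coordinates sum to zero, so every rule \eqref{eq:two} has first coordinate zero. But $\ip v{Je}=(4+\sqrt{21})/5$ is not an integer, and $b_S(e)-b_S(-e)=2/5$. Thus $d_1(S)>0$.
\end{proof}

\begin{proposition}\label{prop:line}
For $m=1$, there is a rule that satisfies the six original axioms and MC but is not of the form \eqref{eq:two}.
\end{proposition}
\begin{proof}
With $S$ as above, let $d(S)=\sum_{y\in S}\sgn y+\frac12\tanh\big(\sum_{y\in S}y\big)$. The axioms are immediate. Suppose $d(S)\simeq\sum_{y\in S}w(|y|)\sgn y$ for all $S$. The sets $\{r,-t\}$ with $r,t>0$ show that $w$ is strictly increasing. Take $n$ points in $(2,3)$ and $n+1$ points in $(-1,0)$. Then $d(S)<0$, whereas the weighted sum is at least $nw(2)-(n+1)w(1)$, which is positive for large $n$.
\end{proof}

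\subsection{Independence of the Axioms}
No axiom can be dropped from Theorem~\ref{thm:main}. Each rule below violates the axiom listed and satisfies the other five. Sums run over the positive datapoints unless stated otherwise.
\begin{center}
\begin{tabular}{ll}
\hline
Axiom & Rule\\
\hline
sSI & $\sum_y\|y-x\|^{\|x\|}(y-x)$\\
sRRF & $d_i=\sum_y(y_i-x_i)^3$\\
sC & $\sum_y(y-x)$ over the positive datapoints nearest to $x$\\
sDMS & $D_\alpha$ with $\alpha(r)=1$ if $f^{-1}(1)$ is bounded, and $\alpha(r)=1/r$ otherwise\\
sNCI & $\sum_y(y-x)$ over all datapoints\\
sPCM & $-\sum_y(y-x)$\\
\hline
\end{tabular}
\end{center}

\section{Discussion and Conclusion}
The axiomatic case for StEP does not depend on giving any meaning to the length of a recommendation. With at least three features, a rule whose directions are not those of a StEP rule must violate one of the six axioms in its advice to raise or lower some feature. No normalization can repair such a violation. With two features, the same is true once Mirror Cancellation is added.

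Like the original theorem, our results concern the direction offered at a single step. They do not guarantee that following it leads to acceptance. Two questions remain open: to describe all planar rules that satisfy the six sign axioms, and to describe the rules allowed by Theorem~\ref{thm:mirror} when sign continuity is removed.

\end{document}
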